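# Minimax Estimation of the Norm of a Gaussian Mean under Huber Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm of a high-dimensional mean measures signal strength, and it can be estimated from far fewer samples than the mean itself. We determine how much of this advantage survives i.i.d. outliers. Given $N$ samples from $(1-\varepsilon)\mathcal N(\mu,I_d)+\varepsilon Q$ with $Q$ arbitrary, the minimax error for $\|\mu\|$ is, up to logarithmic factors,
$$\frac{d^{1/4}}{\sqrt N}+\varepsilon+\sqrt\varepsilon\,\min\Big\{\Big(\frac dN\Big)^{1/2},\Big(\frac dN\Big)^{1/4}\Big\}.$$
We also obtain the rate for $\|\mu\|^2$ on every ball. Estimating the norm can be polynomially harder than testing whether it vanishes. When $d\ge N$, i.i.d. outliers are nearly as harmful as an adversary who inspects the sample. In a broad high-dimensional regime we identify the rate up to constants: it is $(\varepsilon^2d/(N\log N))^{1/4}$.

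## 1 Introduction

Many quantities in machine learning are norms of means. The maximum mean discrepancy between two distributions is one example (Gretton et al., 2012). Another is the signal strength $\|\mu\|$ of two classes $\mathcal N(\pm\mu,I_d)$. It determines the Bayes error, which can therefore be estimated long before a good classifier can be learned (Kong & Valiant, 2018).

For clean Gaussian data the theory is classical (Donoho & Nussbaum, 1990; Collier et al., 2017). Estimating $\mu$ costs an error $\sqrt{d/N}$, whereas $\|\mu\|$ can be estimated within $d^{1/4}/\sqrt N$. The latter is also the order of the smallest norm that a test can distinguish from zero.

The standard model for outliers is that of Huber (1964), in which each observation comes from an arbitrary distribution with probability $\varepsilon$. Here the optimal error for $\mu$ is $\sqrt{d/N}+\varepsilon$ (Chen et al., 2018), and a plug-in estimator of the norm inherits this bound. The median-of-means norm estimator of Lerasle et al. (2019) needs only second moments, but its guarantee also contains $\sqrt{d/N}$.

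Finer results are known for *testing* $\mu=0$ against $\|\mu\|\ge\alpha$, starting with Diakonikolas et al. (2017). The following hold up to logarithms, for $\alpha\le1$ and $\varepsilon$ smaller than $\alpha$ by a polylogarithmic factor. Against an *adaptive* adversary, who sees the sample, the sample complexity is $\sqrt d/\alpha^2+d\varepsilon^2/\alpha^4$ (Narayanan, 2022; Canonne et al., 2023, Theorem 1.5). Against an *oblivious* adversary, who fixes the outliers in advance, it is
$$\frac{\sqrt d}{\alpha^2}+\frac{d\varepsilon^3}{\alpha^4}+\min\Big\{\frac{(d\varepsilon)^{2/3}}{\alpha^{8/3}},\frac{d\varepsilon}{\alpha^2}\Big\},\tag{1}$$
and the first two terms are necessary even in Huber's model (Canonne et al., 2023, Theorem 1.4). Li & Neykov (2023) treat constrained means under adaptive corruption.

These results do not determine the rate for *estimating* the norm. The Huber lower bound $d\varepsilon^3/\alpha^4$ and the adaptive rate $d\varepsilon^2/\alpha^4$ differ by a factor $1/\varepsilon$. General reductions between adversaries (Blanc & Valiant, 2024) lose polynomial factors. As far as we know, the minimax rate has remained open, and we determine it here.

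Our upper bounds combine three known tools:

- resilient subsets (Steinhardt et al., 2018);
- minmax criteria with robust one-dimensional estimates in place of expectations, as in Lerasle et al. (2019);
- Fourier estimators for mean-shift contamination (Cai & Jin, 2010; Kotekal & Gao, 2025).

Our simplest estimator is an estimation analogue of the $d\varepsilon/\alpha^2$ test of Canonne et al. (2023).

The lower bound uses moment matching (Lepski et al., 1999; Wu & Yang, 2019). We take $Q$ discrete with correlated atoms, and match moments simultaneously in the correlations and in the sampling rates of the atoms.

Section 2 defines the problem and the estimators, and Section 3 states the results. Sections 4 and 5 cover computation and examples. Full proofs are in the supplement.

## 2 Definitions & Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the total variation norm of a signed measure. The relations $\lesssim$ and $\asymp$ hide absolute constants, which we also denote by $c,C$. Put
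$$\gamma=d/N,\qquad L=\log N,\qquad \ell=\log(e/\varepsilon).$$
Throughout, $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$ for absolute constants $N_0,\varepsilon_0$.

We observe $N$ i.i.d. points from $(1-\varepsilon)\mathcal N(\mu,I_d)+\varepsilon Q$. Let $\Delta^*(r)$ be the infimum of all $t$ for which some estimator satisfies
$$\mathbb P\big(|\hat\theta-\|\mu\|^2|\le t\big)\ge0.9\qquad\text{for all }\|\mu\|\le r\text{ and all }Q.$$
Define $\delta^*$ in the same way for the target $\|\mu\|$, with $\mu$ ranging over $\mathbb R^d$. Estimators may use $\varepsilon$ and $r$. Our **goal** is to determine $\Delta^*(r)$ and $\delta^*$.

**Candidate means.** Assume $\varepsilon\ge N^{-1/2}$; increasing $\varepsilon$ only enlarges the model. Split the data into samples $X,Y,Z$ of size $n=\lfloor N/3\rfloor$. For a large absolute constant $C_1$, set
$$m=\lceil2\varepsilon N\rceil,\qquad b=C_1\big(\sqrt{\varepsilon\gamma}+\varepsilon\sqrt\ell\big).$$
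Let $\bar X_S$ be the average of $(X_i)_{i\in S}$. Call $S\subseteq[n]$ *stable* if $|S|\ge n-m$ and
$$\|\bar X_S-\bar X_{S\setminus T}\|\le b\qquad\text{for all }T\subseteq S\text{ with }|T|\le m.$$
Let $\mathcal U$ be the set of averages of stable subsets of $X$, and $\mathcal W$ the corresponding set for $Y$. Let $u_1,w_1,z_1$ be the averages of the first stable subsets of $X,Y,Z$ in a fixed order. If a sample has no stable subset, use $0$ as its only candidate.

**The estimators.** The first estimator is
$$\hat\theta_1=\langle u_1,w_1\rangle.$$
For the other two, let $\mathrm{Trim}_X(v)$ be the average of the numbers $\langle X_i,v\rangle$ after the $m$ largest and $m$ smallest are removed. Given *anchors* $u_0,w_0$ and estimates $A_X$ of $\langle\mu,w_0\rangle$ and $A_Y$ of $\langle\mu,u_0\rangle$, define
$$\hat\theta=\max_{u\in\mathcal U}\min_{w\in\mathcal W}\Big\{A_X+\mathrm{Trim}_X(w-w_0)+A_Y+\mathrm{Trim}_Y(u-u_0)-\langle u,w\rangle\Big\}.\tag{2}$$

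The estimator $\hat\theta_2$ is (2) with $u_0=u_1$, $w_0=w_1$, $A_X=\operatorname{med}_i\langle X_i,w_0\rangle$ and $A_Y=\operatorname{med}_i\langle Y_i,u_0\rangle$.

The estimator $\hat\theta_3$ has parameters $r$ and $\kappa\in(0,1/2)$. Let $\psi(x)=x\,\mathbb I\{\|x\|^2\le2d\}$, and put
$$w_0=\frac1n\sum_j\psi(Y_j)-\frac1n\sum_j\psi(Z_j)+z_1,\qquad \omega=\min\Big\{\sqrt{\frac{\kappa nL}{d}},\frac1r\Big\}.$$
Let $I_X$ consist of the indices $i$ such that

- $|\|X_i\|^2-d|\le d/L$, and
- $|\langle X_i,X_j\rangle|\le d/L$ for all $j\ne i$ with $\|X_j\|^2\le2d$.

With $M_X=\operatorname{med}_i\langle X_i,w_0\rangle$, set
$$A_X=M_X+\frac1\omega\operatorname{Arg}\sum_{j\in I_X}e^{\mathrm i\omega(\langle X_j,w_0\rangle-M_X)}.\tag{3}$$
Define $u_0$ and $A_Y$ by exchanging $X$ and $Y$, and let $\hat\theta_3$ be the resulting value of (2).

## 3 Main Results

**Theorem 1 (Accuracy of the estimators).** Let $\varepsilon\ge N^{-1/2}$. Each of the following holds with probability at least $0.95$.

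1. $|\hat\theta_1-\|\mu\|^2|\lesssim \sqrt d/N+b(\|\mu\|+b)$.
2. $|\hat\theta_2-\|\mu\|^2|\lesssim \varepsilon(\|\mu\|+\sqrt\gamma)+\varepsilon^2\ell$.
3. If $N\ge N_0(\kappa)$, $N^{\kappa-1/2}\le\varepsilon\le L^{-3}$, $\sqrt\varepsilon\le r\le\sqrt\gamma$ and $\|\mu\|\le r$, then
$$|\hat\theta_3-\|\mu\|^2|\lesssim\varepsilon r+\varepsilon\sqrt{\gamma/(\kappa L)}.$$

Parts 1 and 2 also hold when an oblivious adversary fixes at most $\varepsilon N$ of the points.

**Theorem 2 (Lower bound).** For all $d\ge1$ and $r>0$,
$$\Delta^*(r)\gtrsim\min\Big\{r^2,\ \frac{\sqrt d}N+r\Big(\varepsilon+\frac1{\sqrt N}\Big)+\min\Big(\varepsilon\sqrt{\frac\gamma L},\ \frac{r\sqrt{\varepsilon\gamma}}{L^2}\Big)\Big\}.$$

**Theorem 3 (Minimax rates).**

(a) Define
$$R(r)=\min\Big\{r^2,\ \frac{\sqrt d}N+r\Big(\varepsilon+\frac1{\sqrt N}\Big)+\sqrt{\varepsilon\gamma}\,\min(r,\sqrt\varepsilon)\Big\},$$
$$\delta_0^2=\frac{\sqrt d}N+\varepsilon^2+\varepsilon\min(\gamma,\sqrt\gamma).$$
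For all $d$ and $r$,
$$L^{-2}R(r)\lesssim\Delta^*(r)\lesssim\sqrt L\,R(r),\qquad L^{-2}\delta_0\lesssim\delta^*\lesssim\sqrt L\,\delta_0.$$

(b) Fix $\kappa\in(0,1/2)$, and let $N\ge N_0(\kappa)$ and $N^{\kappa-1/2}\le\varepsilon\le L^{-3}$. With constants depending only on $\kappa$,
$$\Delta^*(r)\asymp\min\Big\{r^2,\ \varepsilon r+\varepsilon\sqrt{\frac d{N\log N}}\Big\}\qquad\text{if }r^2\ge\varepsilon L^3,$$
$$\delta^*\asymp\Big(\frac{\varepsilon^2d}{N\log N}\Big)^{1/4}\qquad\text{if }d\ge NL^7.$$

*Proof (sketch).* Let $\bar X,\bar Y$ be the averages of the inliers. They belong to $\mathcal U$ and $\mathcal W$, and the criterion in (2) is uniformly close to $\langle\bar X,\bar Y\rangle-\langle u-\bar X,w-\bar Y\rangle$. This array has a constant row and a constant column, so its maxmin is $\langle\bar X,\bar Y\rangle$. It remains to estimate one linear functional at each anchor. The anchors of $\hat\theta_3$ contain Gaussian noise that $Q$ cannot anticipate, and (3) uses this noise to gain a factor $\sqrt L$.

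For the lower bound, each distinct observed point carries a hidden label $y_i$. We arrange that two such points have expected inner product $\rho^2+y_i+y_j$. Two priors give different labels to the inliers, but the label distributions agree in $O(\log N)$ moments within each multiplicity class. We then exchange the labels one at a time. Sections A.1–A.3 give the details. ∎

**Remarks.**

- *Estimation versus testing.* Ignore logarithms and let $\alpha\gg\varepsilon$. Estimating the norm within $\alpha$ takes
$$\frac{\sqrt d}{\alpha^2}+\min\Big\{\frac{d\varepsilon}{\alpha^2},\frac{d\varepsilon^2}{\alpha^4}\Big\}\tag{4}$$
samples. This can exceed the testing bound (1) polynomially. No such gap exists for clean data or for adaptive corruption.
- *Dependence on $r$.* The rate changes form at $r=\sqrt\varepsilon$. Above this radius it matches, up to logarithms, what is achievable against an adaptive adversary (Lemma 7). The same is true of $\delta^*$ when $d\ge N$.
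- *Dependence on the adversary.* The upper bounds in part (a) allow oblivious outliers, while the lower bounds use only i.i.d. ones. These two models therefore have the same rates up to logarithms.
- *Logarithms.* Part (b) shows that the factor $1/\sqrt L$ in Theorem 2 is necessary. Outside the range of part (b), we do not determine the exact logarithmic factors.

## 4 Computing the Estimators

The estimators depend on the data only through inner products. They are computed in three stages:

1. List the stable subsets of each sample.
2. Form the anchors and the numbers $A_X,A_Y$.
3. Evaluate (2) on $\mathcal U\times\mathcal W$.

There are at most $(en/m)^m\le e^{m\ell}$ subsets of size at least $n-m$, so the running time is $e^{2m\ell}\operatorname{poly}(N,d)$. Our results are thus statistical. The low-degree bound of Canonne et al. (2023, Theorem 1.7) suggests that efficient methods need about $d\varepsilon^2/\alpha^4$ samples even for testing. An efficient estimator attaining the branch $d\varepsilon/\alpha^2$ of (4) is therefore unlikely.

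## 5 Illustrations

The table lists sample sizes up to logarithms, computed from (1), (4) and the adaptive rate.

| Task | $\alpha=1,\ \varepsilon=d^{-1/6}$ | $\alpha=d^{-1/6},\ \varepsilon=d^{-1/4}$ |
|---|---|---|
| Estimate the norm, clean data | $d^{1/2}$ | $d^{5/6}$ |
| Test $\mu=0$, Huber | at most $d^{5/9}$ | at most $d^{17/18}$ |
| **Estimate the norm, Huber** | $d^{2/3}$ | $d^{13/12}$ |
| Estimate the norm, adaptive | $d^{2/3}$ | $d^{7/6}$ |
| Estimate $\mu$ | $d$ | $d^{4/3}$ |

In the first setting, i.i.d. outliers cost as much as adaptive ones for estimation, although they cost less for testing. In the second, estimation under Huber contamination lies strictly between testing and estimation under adaptive corruption.

# Supplement

Section A proves the theorems. Section B contains the technical lemmas, and Section C states the external results we use.

## A Proofs of Theorems 1–3

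### A.1 Proof of Theorem 1

Here "w.h.p." means with probability at least $0.999$. Each part uses fewer than fifty such events. Unless stated otherwise, we condition on the positions and values of the outliers, so that the inliers are independent $\mathcal N(\mu,I_d)$ vectors. Steps 1–4 use nothing else about the outliers except their number, and hence also cover oblivious adversaries.

**Step 1: the candidates.** W.h.p. there are at most $m\le10\varepsilon n$ outliers. Let $G_X,G_Y,G_Z$ be the inlier index sets and $\bar X,\bar Y,\bar Z$ the inlier averages. By Lemma 4 with $p=d$, the three inlier sets are stable w.h.p. if $C_1$ is large.

If $S,S'$ are stable, then $S\cap S'$ arises from either set by deleting at most $m$ indices. Hence $\|\bar X_S-\bar X_{S'}\|\le2b$, and
$$\bar X\in\mathcal U,\qquad\bar Y\in\mathcal W,\qquad\operatorname{diam}\mathcal U,\ \operatorname{diam}\mathcal W\le2b,\qquad\|z_1-\bar Z\|\le2b.$$
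By Markov's and Chebyshev's inequalities, w.h.p.
$$\|\bar X\|,\|\bar Y\|,\|\bar Z\|\lesssim\|\mu\|+\sqrt\gamma,\qquad|\langle\bar X,\bar Y\rangle-\|\mu\|^2|\lesssim\frac{\|\mu\|+\sqrt\gamma}{\sqrt N}.\tag{5}$$

**Step 2: part 1.** Write $u_1=\bar X+e$ and $w_1=\bar Y+f$, so that $\|e\|,\|f\|\le2b$. The vector $e$ is independent of $\bar Y$, and $f$ is independent of $\bar X$. Therefore, w.h.p.,
$$|\hat\theta_1-\langle\bar X,\bar Y\rangle|\le|\langle e,\bar Y\rangle|+|\langle\bar X,f\rangle|+4b^2\lesssim b\big(\|\mu\|+N^{-1/2}+b\big).$$
Since $b\ge\varepsilon\ge N^{-1/2}$, part 1 follows from (5).

**Step 3: reduction of (2) to the anchors.** For both $\hat\theta_2$ and $\hat\theta_3$, the anchor $w_0$ is a function of $(Y,Z)$ and $u_0$ is a function of $(X,Z)$. Suppose that
$$\|w_0-\bar Y\|+\|u_0-\bar X\|\lesssim b.\tag{6}$$
Condition on $(Y,Z)$. Apply Lemma 4, with $p=1$ and $t=m\ell+10$, to each of the at most $e^{m\ell}$ directions $w-w_0$ with $w\in\mathcal W$. Lemma 5(a) then gives, w.h.p.,
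$$\max_{w\in\mathcal W}|\mathrm{Trim}_X(w-w_0)-\langle\bar X,w-w_0\rangle|\lesssim b\varepsilon\sqrt\ell.$$
Also $|\langle\bar X-\mu,w_0\rangle|\lesssim\|w_0\|/\sqrt N$ w.h.p. The same statements hold with $X$ and $Y$ exchanged.

Up to these errors and those of $A_X,A_Y$, the criterion in (2) equals
$$\langle\bar X,w\rangle+\langle u,\bar Y\rangle-\langle u,w\rangle=\langle\bar X,\bar Y\rangle-\langle u-\bar X,w-\bar Y\rangle.$$
The maxmin of this expression is at least $\langle\bar X,\bar Y\rangle$, by taking $u=\bar X$. It is at most that value, by taking $w=\bar Y$. Together with (5), this yields
$$|\hat\theta-\|\mu\|^2|\lesssim|A_X-\langle\mu,w_0\rangle|+|A_Y-\langle\mu,u_0\rangle|+b\varepsilon\sqrt\ell+\frac{\|\mu\|+\sqrt\gamma}{\sqrt N}.\tag{7}$$

**Step 4: part 2.** Condition (6) holds by Step 1. By Lemma 5(b), the first two terms of (7) are $\lesssim\varepsilon(\|\mu\|+\sqrt\gamma+b)$. Since $\varepsilon\ell\le1$, we have $b\varepsilon\sqrt\ell\lesssim\varepsilon\sqrt\gamma+\varepsilon^2\ell$. This proves part 2.

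**Step 5: part 3.** The assumptions give $\gamma\ge\varepsilon$. Hence $d\ge\sqrt N$ and $b\lesssim\sqrt{\varepsilon\ell\gamma}$, so $b\le\sqrt\gamma/L$ for large $N$. Put $q=\omega^2d/n\le\kappa L$.

*No inlier is discarded.* We have $\|\mu\|^2\le d/N$. Given any other point $x$ with $\|x\|^2\le2d$, its inner product with an inlier is Gaussian. The mean is at most $d\sqrt{2/N}$ in absolute value and the variance is at most $2d$. By Gaussian tail bounds and Lemma 8, an inlier violates a given condition in the definition of $I_X$ with probability at most $Ce^{-cd/L^2}$. A union bound shows that, w.h.p., $G_X\subseteq I_X$, $G_Y\subseteq I_Y$, and $\psi$ fixes every inlier.

*The anchor.* Let $O_Y=n^{-1}\sum_{j\notin G_Y}\psi(Y_j)$, and define $O_Z$ likewise. On the preceding event, $w_0$ equals
$$\tilde w=\frac1n\sum_{j\in G_Y}Y_j+O_Y-\frac1n\sum_j\psi(Z_j)+z_1,$$
and
$$w_0-\bar Y=-\Big(1-\frac{|G_Y|}n\Big)\bar Y+\Big(1-\frac{|G_Z|}n\Big)\bar Z+(O_Y-O_Z)+(z_1-\bar Z).$$
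Unconditionally, $O_Y$ and $O_Z$ are independent and identically distributed averages of $n$ i.i.d. vectors, so $\mathbb E\|O_Y-O_Z\|^2\le4\varepsilon d/n$. Thus $\|w_0-\bar Y\|\lesssim b$ w.h.p., and (6) follows by symmetry.

Moreover, w.h.p. $\|\bar Y-\mu\|^2\le(d+C\sqrt d)/(n-m)$ and $2|\langle\mu,\bar Y-\mu\rangle|\le r^2+C/n$. Using $b\le\sqrt\gamma/L$ and $r\le\sqrt\gamma$, we obtain $\|w_0\|^2\le(1+C/L)d/n+2r^2$. Since $\omega r\le1$,
$$\omega^2\|w_0\|^2\le q+C.\tag{8}$$

*The inliers in (3).* Given $(Y,Z)$, the sum $\sum_{j\in G_X}e^{\mathrm i\omega\langle X_j-\mu,w_0\rangle}$ has variance at most $n$. Its mean is the positive real number
$$a=|G_X|\,e^{-\omega^2\|w_0\|^2/2}\gtrsim ne^{-q/2},$$
where we used (8).

*The outliers in (3).* Let $B=I_X\setminus G_X$. Distinct $j,k\in B$ satisfy $\|X_j-X_k\|^2\ge2d(1-2/L)$. Given $(X,Z)$, the vector $\tilde w$ is Gaussian with covariance $|G_Y|n^{-2}I_d$. Expanding the square gives
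$$\mathbb E\Big|\sum_{j\in B}e^{\mathrm i\omega\langle X_j-\mu,\tilde w\rangle}\Big|^2\le m+m^2e^{-q(1-10\varepsilon)(1-2/L)}\lesssim m+m^2e^{-q}.$$

*Conclusion.* W.h.p. the sum in (3) equals $a\,e^{\mathrm i\omega(\langle\mu,w_0\rangle-M_X)}(1+\zeta)$, where
$$|\zeta|\lesssim e^{q/2}/\sqrt n+\varepsilon\lesssim\varepsilon.$$
The last inequality uses $e^{q/2}\le N^\kappa\le\varepsilon\sqrt N$. By Lemma 5(b) and (8), $\omega|\langle\mu,w_0\rangle-M_X|\lesssim\varepsilon\sqrt L$, which tends to zero. The argument in (3) therefore does not wrap around, and
$$|A_X-\langle\mu,w_0\rangle|\lesssim\varepsilon/\omega\lesssim\varepsilon r+\varepsilon\sqrt{\gamma/(\kappa L)}.$$
The same bound holds for $A_Y$. The last two terms of (7) are $\lesssim\varepsilon\sqrt{\gamma/L}$, because $b\le\sqrt\gamma/L$, $\ell\le L$ and $N^{-1/2}\le\varepsilon N^{-\kappa}$. ∎

### A.2 Proof of Theorem 2

We first recall the classical terms. We then construct two priors on $(\mu,Q)$ and show that they generate nearly the same data. Terms written $o(1)$ tend to zero with $N$, uniformly in the other parameters.

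**Step 1: the classical terms.** Compare the means $re_1$ and $(r-t)e_1$, where $t=\min\{r,\max(\varepsilon,N^{-1/2})\}$. Their squared norms differ by at least $rt$. If $\varepsilon\ge N^{-1/2}$, Lemma 10 provides contaminations that make the two laws equal. Otherwise, the clean $N$-sample laws are within total variation $1/2$.

Next compare $\mu=0$ with $\mu$ uniform on $\{\pm t/\sqrt d\}^d$, where $t^2=\min(r^2,\sqrt d/N)$. For clean samples, $1+\chi^2=\cosh(Nt^2/d)^d\le e^{1/2}$, so the total variation is below $1/2$. Together these give
$$\Delta^*(r)\gtrsim D_0:=\min\big\{r^2,\ \sqrt d/N+r(\varepsilon+N^{-1/2})\big\}.$$

It remains to prove $\Delta^*(r)\gtrsim D$, where
$$D=\min\big\{r^2,\ \varepsilon\sqrt{\gamma/L},\ r\sqrt{\varepsilon\gamma}/L^2\big\}.$$
We may assume $D>C_0D_0$ for a large absolute constant $C_0$. Then $D_0<r^2$, so $D$ exceeds $C_0$ times each of $\sqrt d/N$, $r\varepsilon$ and $r/\sqrt N$. Consequently,
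$$\varepsilon\ge N^{-1/2},\qquad r\le\sqrt\gamma,\qquad d\ge L^4,\qquad\frac{r^2}{\sqrt d}\le\frac r{\sqrt N}\le\frac D{C_0}.\tag{9}$$
Set
$$K=\lceil2L\rceil,\qquad s=10^{-5}D,\qquad h=100Ks/\varepsilon,\qquad\rho=r/2.$$
Since $K\le3L$, the definition of $D$ gives
$$Nh^2/d\le10^{-4}K,\qquad\varepsilon NK^2h^2\le10^{-4}r^2d.\tag{10}$$

**Step 2: two signed measures.** Let $p$ be a polynomial of degree at most $K$. Bernstein's inequality (Lemma 9) and $s\le h/2$ give
$$|p(s)-p(0)|\le\frac{2Ks}h\sup_{[-h,h]}|p|=\frac\varepsilon{50}\sup_{[-h,h]}|p|.$$
Put $\lambda_0=1/(4K^2)$. Markov's inequality (Lemma 9) gives
$$\sup_{[0,1]}|p|\le\sup_{[\lambda_0,1]}|p|+\tfrac12\sup_{[0,1]}|p|,$$
so $|p(0)|\le2\sup_{[\lambda_0,1]}|p|$.

By the Hahn–Banach and Riesz theorems, there are signed measures $\sigma$ on $[-h,h]$ and $\tau_0$ on $[\lambda_0,1]$ such that, for all these polynomials,
$$\int p\,d\sigma=p(s)-p(0),\qquad\int p\,d\tau_0=p(0),\qquad\|\sigma\|\le\frac\varepsilon{50},\qquad\|\tau_0\|\le2.$$
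Let $\tau(d\lambda)=e^\lambda\lambda^{-1}\tau_0(d\lambda)$ and $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$. Then
$$\int p_k\,d\tau=\mathbb I\{k=1\}\qquad(1\le k\le K).\tag{11}$$
Let $\nu_0,\nu_1$ be the positive and negative parts of $2N\,\sigma\otimes\tau$. These are measures on pairs $(y,\lambda)$. Since $\int\lambda\,d|\tau|\le2e$ and $\lambda\ge\lambda_0$,
$$\int\lambda\,d\nu_\theta\le\varepsilon N/4,\qquad\|\nu_\theta\|\le\varepsilon NK^2\qquad(\theta=0,1).\tag{12}$$

**Step 3: the priors.** Fix $\theta\in\{0,1\}$, and put $s_\theta=\theta s$ and $\rho_\theta^2=\rho^2+2s_\theta$. Draw a Poisson process $(y_j,\lambda_j)_{j\le J}$ with intensity $\nu_\theta$, and let $W=\sum_j\lambda_j$. By (9), (12) and Chebyshev's inequality, the event
$$E=\{J\le2\varepsilon NK^2,\ W\le\varepsilon N\}$$
has probability $1-o(1)$. Off $E$, use clean data with $\mu=0$.

On $E$, draw centered jointly Gaussian vectors $\mu,x_1,\dots,x_J\in\mathbb R^d$. The $d$ coordinates are i.i.d., and within each coordinate
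$$\operatorname{Var}(\mu)=\frac{\rho_\theta^2}d,\qquad\operatorname{Cov}(\mu,x_j)=\frac{\rho^2+s_\theta+y_j}d,$$
$$\operatorname{Cov}(x_j,x_k)=\mathbb I\{j=k\}+\frac{\rho^2+y_j+y_k}d.$$
This is a valid covariance matrix. Indeed, with $v_j=y_j-s_\theta$, the Schur complement of $\operatorname{Var}(\mu)$ is $I-vv^\top/(d\rho_\theta^2)$, and (10) gives $\|v\|^2\le4h^2J<d\rho^2$.

The data distribution is
$$P=\frac{2N\,\mathcal N(\mu,I_d)+\sum_j\lambda_j\delta_{x_j}}{2N+W}.$$
Its Gaussian weight is at least $1-\varepsilon$, so it belongs to Huber's model.

The variable $d\|\mu\|^2/\rho_\theta^2$ has the $\chi^2_d$ law. By (9), if $C_0$ is large, then with probability at least $0.99-o(1)$,
$$|\|\mu\|^2-\rho^2-2\theta s|\le s/4.\tag{13}$$
In particular, $\|\mu\|\le r$ on this event.

**Step 4: what is observed.** Give the statistician a Poisson process with intensity $(2N+W)P$. With probability $1-o(1)$ it has at least $N$ points, from which $N$ i.i.d. draws from $P$ can be extracted. It therefore suffices to show that this process has nearly the same law under the two priors.

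The process contains a Poisson$(2N)$ number of inliers, each with multiplicity one. Give each inlier the label $s_\theta$. The atom $x_j$ has label $y_j$ and a Poisson$(\lambda_j)$ multiplicity. By (12), the expected number of multiplicities above $K$ is at most $\varepsilon N/(K+1)!=o(1)$.

Condition on all labels and multiplicities, and let $y\in\mathbb R^M$ list the labels of the $M$ distinct observed points. The $d$ coordinates of these points are i.i.d. with law $\mathcal N(0,\Sigma(y))$, where
$$\Sigma(y)=I_M+\frac{\rho^2\mathbf 1\mathbf 1^\top+\mathbf 1y^\top+y\mathbf 1^\top}d.$$
This formula does not involve $\theta$.

By the marking theorem for Poisson processes, the observation is within total variation $o(1)$ of the following experiment.

1. Independently for $k=1,\dots,K$, draw the labels of the points of multiplicity $k$ from a Poisson process with intensity
$$\eta_{\theta,k}=2N\,\mathbb I\{k=1\}\,\delta_{s_\theta}+\int p_k(\lambda)\,\nu_\theta(\cdot,d\lambda).$$
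2. Draw the points from $\mathcal N(0,\Sigma(y))^{\otimes d}$, replacing $\Sigma(y)$ by $I_M$ if it is not positive semidefinite.
3. Reveal the points and their multiplicities, but not their labels.

For every polynomial $p$ of degree at most $K$ and every $k\le K$, (11) gives
$$\int p\,d(\eta_{0,k}-\eta_{1,k})=2N\,\mathbb I\{k=1\}\Big(p(0)-p(s)+\int p\,d\sigma\Big)=0.$$
Taking $p=1$ shows that the class sizes have the same law under both priors. Given the class sizes, the labels are independent. The two possible laws of each label lie on $[-h,h]$ and have the same first $K$ moments.

**Step 5: exchanging the labels.** Draw the class sizes once. Given these, draw label vectors $y^0$ and $y^1$ independently under the two priors. Consider the event that $M\le3N$ and that each vector has at most $\varepsilon N$ entries outside $\{0,s\}$. By (12) and Poisson tail bounds, it fails with probability at most $3e^{-c\varepsilon N}$.

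Pass from $y^0$ to $y^1$ one coordinate at a time. At step $i$, condition on the other coordinates of the current vector, and let $y^\circ$ be that vector with coordinate $i$ set to zero. On the event above, (10) gives
$$M\le3N,\qquad\|y^\circ\|^2\le2\varepsilon Nh^2+3Ns^2\le d\rho^2/2.\tag{14}$$
The condition (14) does not involve coordinate $i$. When it holds,
$$\Sigma(y^\circ)=I+\frac{(\rho\mathbf 1+y^\circ/\rho)(\rho\mathbf 1+y^\circ/\rho)^\top}d-\frac{y^\circ y^{\circ\top}}{d\rho^2}\succeq\frac12I.$$

We have $\Sigma(y^\circ+te_i)=\Sigma(y^\circ)+tH$, where $H=(\mathbf 1e_i^\top+e_i\mathbf 1^\top)/d$ has rank at most two. The matrix $A=\Sigma(y^\circ)^{-1/2}H\Sigma(y^\circ)^{-1/2}$ satisfies $\|A\|\le4\sqrt M/d$. By (10),
$$d\|A\|^2h^2\le48Nh^2/d\le K/100.$$
Also $K\le d$ by (9). Lemma 6 shows that exchanging the law of label $i$ changes the conditional law of the points by at most $e^{-K}$ in total variation.

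Summing over $i$, the two experiments are within total variation
$$\mathbb P(M>3N)+3N\big(e^{-K}+3e^{-c\varepsilon N}\big)=o(1),$$
since $K\ge2\log N$ and $\varepsilon N\ge\sqrt N$.

Suppose that an estimator had error at most $s/2$ with probability $0.9$. By (13), comparing it with $\rho^2+s$ would identify $\theta$ with probability at least $0.89-o(1)$ under each prior. This contradicts the total variation bound, so $\Delta^*(r)\ge s/2\gtrsim D$. ∎

### A.3 Proof of Theorem 3

**Part (a), squared norm.** The lower bound follows from Theorem 2. For the upper bound, note that the estimator $0$ has error at most $r^2$. Suppose first that $\varepsilon\ge N^{-1/2}$, so that $\ell\le L$.

- If $r\ge\sqrt\varepsilon$, then $\varepsilon^2\ell\lesssim\varepsilon r$. The better of $0$ and $\hat\theta_2$ has error $\lesssim R(r)$.
- If $b<r<\sqrt\varepsilon$, the better of $0$ and $\hat\theta_1$ has error $\lesssim\min\{r^2,\sqrt d/N+rb\}\lesssim\sqrt L\,R(r)$.
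- If $r<\sqrt\varepsilon$ and $r\le b$, then $r^2=\min(r^2,rb)\lesssim\sqrt L\,R(r)$.

If $\varepsilon<N^{-1/2}$, run $\hat\theta_2$ at contamination level $N^{-1/2}$. Its error is $\lesssim r/\sqrt N+\sqrt d/N+L/N$. The claim follows because $\min(r^2,L/N)\le\sqrt L\min(r^2,r/\sqrt N)$.

**Part (a), norm.** If $|\hat\theta-\|\mu\|^2|\le a\|\mu\|+a'^2$, then
$$\big|\sqrt{\max(\hat\theta,0)}-\|\mu\|\big|\le a+a'.\tag{15}$$
When $\|\mu\|\ge a'$, this follows by dividing the squared-norm error by $\|\mu\|$. Otherwise, use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.

Apply (15) to $\hat\theta_1$ when $\gamma\le1$ and $\varepsilon\ge N^{-1/2}$. In all other cases apply it to $\hat\theta_2$, run at level $\max(\varepsilon,N^{-1/2})$. This gives $\delta^*\lesssim\sqrt L\,\delta_0$.

Conversely, clipping a norm estimate to $[0,r]$ and squaring it shows that
$$\delta^*\ge\Delta^*(r)/(2r).\tag{16}$$
Take $r=\delta_0$ and note that $R(\delta_0)=\delta_0^2$.

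**Part (b), squared norm.** If $r^2\ge\varepsilon L^3$, then $r\sqrt{\varepsilon\gamma}/L^2\ge\varepsilon\sqrt{\gamma/L}$, so Theorem 2 gives the lower bound. For the upper bound, use the better of $0$ and $\hat\theta_3$ when $r\le\sqrt\gamma$. Use $\hat\theta_2$ when $r>\sqrt\gamma$.

**Part (b), norm.** Let $\gamma\ge L^7$. The lower bound follows from (16) with $r^2=\varepsilon\sqrt{\gamma/L}\ge\varepsilon L^3$.

For the upper bound, take $r=\sqrt{\gamma/L}$ and compute the pilot estimate $\sqrt{\max(\hat\theta_2,0)}$. Report it if it is at least $r/2$. Otherwise report $\sqrt{\max(\hat\theta_3,0)}$. With probability at least $0.9$, part 2 of Theorem 1 holds, and so does part 3 if $\|\mu\|\le r$. By (15), the pilot error is then at most $C(\varepsilon^2\gamma)^{1/4}\le r/4$.

If the pilot is reported, then $\|\mu\|\ge r/4$, and its error is
$$\lesssim\varepsilon+\varepsilon\sqrt\gamma/r\lesssim\varepsilon\sqrt L\le(\varepsilon^2\gamma/L)^{1/4}.$$
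Otherwise $\|\mu\|\le r$, and the error is at most $|\hat\theta_3-\|\mu\|^2|^{1/2}\lesssim(\varepsilon^2\gamma/(\kappa L))^{1/4}$. ∎

## B Technical Lemmas

In Lemmas 4, 5 and 7 we assume $\varepsilon\ge N^{-1/2}$, with $n$ and $m$ as in Section 2.

**Lemma 4 (Deleting Gaussian points).** Let $g_1,\dots,g_k$ be i.i.d. Gaussian vectors with covariance $I_p$, where $n-m\le k\le n$. With probability at least $1-2e^{-t}$, every $T\subseteq[k]$ with $|T|\le2m$ satisfies
$$\|\bar g_{[k]}-\bar g_{[k]\setminus T}\|\lesssim\sqrt{\varepsilon/N}\,\big(\sqrt p+\sqrt{m\ell+t}\big).$$

*Proof.* The difference has law $\mathcal N(0,vI_p)$ with $v=(k-|T|)^{-1}-k^{-1}\lesssim\varepsilon/N$. There are at most $e^{2m\ell}$ sets $T$. Apply Lemma 8 and a union bound. ∎

**Lemma 5 (Trimmed mean and median).** Let $a_1,\dots,a_n$ be real numbers and let $G\subseteq[n]$ have size at least $n-m$.

(a) Suppose that $|\bar a_G-\bar a_{G\setminus T}|\le\eta$ for all $T\subseteq G$ with $|T|\le2m$. Then the $m$-trimmed mean is within $\eta$ of $\bar a_G$.

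(b) If $(a_i)_{i\in G}$ are i.i.d. $\mathcal N(0,1)$, then $|\operatorname{med}_ia_i|\lesssim\varepsilon$ with probability at least $0.999$.

*Proof.* (a) Let $a_{(j)}$ be the order statistics of all the values, and $a'_{(j)}$ those of the values in $G$. For $m<j\le n-m$,
$$a'_{(j-m)}\le a_{(j)}\le a'_{(j)}.$$
The trimmed mean therefore lies between two averages of $n-2m$ values from $G$. Each is within $\eta$ of $\bar a_G$.

(b) Let $t=C\varepsilon\le1$. The number of $i\in G$ with $a_i\le t$ has mean at least $n(1/2+t/5-10\varepsilon)$ and variance at most $n/4$. For large $C$, Chebyshev's inequality and $\varepsilon\ge N^{-1/2}$ show that it exceeds $n/2$ with probability at least $0.9995$. The other tail is symmetric. ∎

**Lemma 6 (Moment matching along a covariance path).** Let $\Sigma\succ0$, let $H$ be symmetric of rank at most two, and put $A=\Sigma^{-1/2}H\Sigma^{-1/2}$. Let $\pi,\pi'$ be probability measures on $[-h,h]$ with the same first $K$ moments. If $K\le d$ and $d\|A\|^2h^2\le K/100$, then the mixtures of $\mathcal N(0,\Sigma+tH)^{\otimes d}$ over $t\sim\pi$ and $t\sim\pi'$ are within total variation $e^{-K}$.

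*Proof.* Since $h\|A\|\le1/10$, all these covariances are positive definite. Let $\mathcal L_t$ be the likelihood ratio with respect to $t=0$. Diagonalizing $A$ and computing one-dimensional Gaussian integrals gives
$$\mathbb E_0[\mathcal L_t\mathcal L_{t'}]=\det(I-tt'A^2)^{-d/2}=\sum_{j\ge0}c_j(tt')^j,\qquad c_j\ge0.$$
Consequently,
$$\mathbb E_0\Big(\int\mathcal L_t\,d(\pi-\pi')\Big)^2=\sum_{j>K}c_j\Big(\int t^j\,d(\pi-\pi')\Big)^2\le4\cdot10^{-K}\sum_{j\ge0}c_j(10h^2)^j.$$
Because $A$ has rank at most two, the last sum is at most
$$(1-10h^2\|A\|^2)^{-d}\le e^{20dh^2\|A\|^2}\le e^{K/5}.$$
The second moment is thus at most $4e^{-2K}$. The total variation is at most half its square root. ∎

The next lemma is used only for comparison. Its proof adapts the "good enough subset" argument of Narayanan (2022), as presented by Canonne et al. (2023).

**Lemma 7 (Adaptive corruption).** Suppose that an adversary inspects $N$ draws from $\mathcal N(\mu,I_d)$ and replaces at most $m$ of them. There is an estimator of $\|\mu\|^2$ whose error, with probability at least $0.9$, is
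$$\lesssim\eta:=\varepsilon\sqrt\ell\,(\|\mu\|+\sqrt\gamma)+\varepsilon^2\ell.$$

*Proof.* Let $V$ be the observed sample and $f(S)=\|\bar V_S\|^2-d/|S|$. Among sets of size at least $N-m$, choose $\hat S$ to minimize
$$\max_{T\subseteq S,\ |T|\le m}|f(S)-f(S\setminus T)|,$$
and return $f(\hat S)$.

Let $V^\circ$ and $f^\circ$ refer to the original sample. For $|T|\le2m$, the vector $D_T=\bar V^\circ_{[N]\setminus T}-\bar V^\circ_{[N]}$ has law $\mathcal N(0,v_TI_d)$ with $v_T=(N-|T|)^{-1}-N^{-1}\lesssim\varepsilon/N$. It is independent of $\bar V^\circ_{[N]}$, and
$$f^\circ([N]\setminus T)-f^\circ([N])=2\langle\bar V^\circ_{[N]},D_T\rangle+\|D_T\|^2-v_Td.$$
Gaussian tails, Lemma 8 and a union bound show that all these differences are $O(\eta)$ with probability at least $0.95$.

The uncorrupted set $G$ then has criterion $O(\eta)$, and hence so does $\hat S$. Thus $f(\hat S)$ is within $O(\eta)$ of $f(\hat S\cap G)=f^\circ(\hat S\cap G)$, and so of $f^\circ([N])$. By Chebyshev's inequality, $|f^\circ([N])-\|\mu\|^2|\lesssim(\|\mu\|+\sqrt\gamma)/\sqrt N\le\eta$ with probability at least $0.95$. ∎

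## C External Lemmas

**Lemma 8 (Laurent & Massart, 2000).** If $g\sim\mathcal N(0,I_p)$ and $t>0$, then
$$\mathbb P\big(|\|g\|^2-p|>2\sqrt{pt}+2t\big)\le2e^{-t}.$$

**Lemma 9 (Bernstein and Markov inequalities; see Borwein & Erdélyi, 1995).** Every real polynomial $p$ of degree at most $K$ satisfies
$$|p'(x)|\le\frac K{\sqrt{h^2-x^2}}\sup_{[-h,h]}|p|\quad(|x|<h),\qquad\sup_{[0,1]}|p'|\le2K^2\sup_{[0,1]}|p|.$$

**Lemma 10 (Chen et al., 2018).** If $\mathrm{TV}(P,P')\le\varepsilon/(1-\varepsilon)$, then there are probability measures $Q,Q'$ such that $(1-\varepsilon)P+\varepsilon Q=(1-\varepsilon)P'+\varepsilon Q'$.
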